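# Maximally decisive extensions of computable simple games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple game has a nonempty core at every profile over $k$ alternatives if and only if its Nakamura number exceeds $k$. We study the $k$-*completions* of a computable game, obtained by adding winning coalitions until no more can be added without losing this property. If the Nakamura number exceeds $k+1$, there is a completion with a finite carrier. If it equals $k+1$, the answer depends on $k$. For $k=2$, every monotonic computable game has a computable completion, while a nonmonotonic one may require the halting problem. For each $k\ge3$, we construct a monotonic computable game such that an oracle computes one of its completions if and only if it computes $\emptyset''$, the second Turing jump. No computable game requires more.

*Journal of Economic Literature* Classifications: C71, C69, D71.

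## 1 Introduction

The *Nakamura number* $\nu(\omega)$ of a simple game $\omega$ is the least number of winning coalitions that have no player in common. Say that one alternative dominates another if all members of some winning coalition prefer it. Then a set of $k$ alternatives has an undominated element at every profile exactly when $k<\nu(\omega)$ (Nakamura, 1979; Kumabe and Mihara, 2008a, Theorem 17).

Kumabe and Mihara (2008b) determine the possible Nakamura numbers of *computable* games on countably many players. They show that a nondictatorial computable game that handles three alternatives cannot be strong: some coalition and its complement both lose, so that some disagreements are left unresolved. They also observe that, dictatorships aside, finite and infinite computable games of each type attain the same Nakamura numbers.

If some indecision is unavoidable, one would still like to remove the avoidable part. Declaring a losing coalition winning settles more comparisons and can only shrink the core. The core remains nonempty as long as the Nakamura number stays above $k$. We call the end result of such additions a $k$-*completion*. It respects all the powers granted by the original game and is as decisive as the number of alternatives permits.

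In this paper, we ask whether a computable game has a computable completion. Table 1 gives the answer. In it, $\emptyset'$ is the halting problem and $\emptyset''$ is the halting problem for programs that may consult $\emptyset'$.

**Table 1: Completing a Computable Game for $k$ Alternatives**

| Nakamura number | Games | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $\nu>k+1$ | all | finite | finite |
| $\nu=k+1$ | monotonic | computable | $\emptyset''$ |
| $\nu=k+1$ | all | $\emptyset'$ | $\emptyset''$ |

*"Finite" and "computable" mean that every computable game in the class has such a completion. Where an oracle is shown, it computes a completion of every game in the class, and some game in the class has a completion computable only from oracles that compute it. Games with $\nu\le k$ have no completions.*

The table suggests two observations. First, *finite and infinite computable games behave differently once they are used at full capacity*. A finite game with $\nu>k$ has a finite completion, and so does a computable game with room for one more alternative. Yet there is a monotonic computable game with Nakamura number 4 such that every computable extension that handles three alternatives is needlessly indecisive (Theorem 7).

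Second, *completing a computable game can be harder than escaping Arrow's impossibility*. The escape uses a nonprincipal ultrafilter, which is noncomputable (Mihara, 1997) but can be chosen computable from $\emptyset''$ (Mihara, 1999). Every oracle that completes the game in Theorem 7 therefore computes such an ultrafilter. The converse fails (Remark 1).

We close the Introduction with the related literature. A $k$-completion is a maximal $k$-wise intersecting family of recursive sets. Maximal $k$-wise intersecting families on finite sets are studied in extremal combinatorics (Balogh et al., 2021; Janzer, 2021), where computability is not an issue.

The closest result in recursion theory that we know of is due to Dzhafarov and Mummert (2011, Proposition 2.3). They consider maximal $k$-wise intersecting subfamilies of a *given sequence* of sets, and show that finding one, together with its index set, is equivalent to arithmetical comprehension. Their argument codes one jump into the sequence and works alike for all $k\ge2$. In our problem, all recursive coalitions are available, membership in the initial game is decidable, and the cost for monotonic games rises from no jump to two as $k$ goes from 2 to 3. Eastaugh (2023) analyzes the logical strength of the ultrafilter escape, and Lempp et al. (2021) analyze ultrafilter bases and other maximal families of recursive sets. To our knowledge, completions of computable games have not been studied.

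## 2 Framework

### 2.1 Simple games

We use the framework of Kumabe and Mihara (2008b). The set of players is $N=\{0,1,2,\dots\}$. A **coalition** is a recursive subset of $N$. A **(simple) game** is a family $\omega$ of coalitions, called **winning**; the other coalitions are **losing**. In constructions we use other infinite recursive sets of players, identified with $N$ by a recursive bijection.

A game is **monotonic** if coalitions including a winning coalition win. It is **proper** if a coalition and its complement never both win, and **strong** if they never both lose. It is **finite** if it has a finite **carrier**, that is, a finite set $W$ such that $S\in\omega\iff S\cap W\in\omega$ for all coalitions $S$. Otherwise it is **infinite**. We write $d(z)$ for the **dictatorial** game consisting of the coalitions that contain $z$.

The **Nakamura number** $\nu(\omega)$ is the least size of a nonempty subfamily of $\omega$ with empty intersection. If there is no such subfamily, $\omega$ is **weak** and $\nu(\omega)=+\infty$. Thus $\nu(\omega)>k$ says that any $k$ winning coalitions, not necessarily distinct, share a player.

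**Definition 1.** Let $k\ge2$. A game is $k$-**maximal** if it is maximal under inclusion among the games with Nakamura number greater than $k$. A $k$-**completion** of $\omega$ is a $k$-maximal game that includes $\omega$.

### 2.2 The computability notion

Let $\varphi_e$ be the $e$th partial recursive function and $W_e$ its domain. A number $e$ is a **characteristic index** for $S$ if $\varphi_e$ is the characteristic function of $S$.

An oracle $O\subseteq N$ **computes** a game if some function partial recursive in $O$ takes the value 1 at every characteristic index for a winning coalition and the value 0 at every characteristic index for a losing one. Nothing is required at other numbers. A game is **computable** if the empty oracle computes it. Finite games are computable. See Soare (1987) for recursion theory; "r.e." stands for recursively enumerable.

## 3 Preliminary Results

In this section, we characterize maximality and give two general upper bounds. The characterization is standard for finite families.

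**Lemma 1.** *A $k$-maximal game is monotonic and contains $N$. A game with Nakamura number greater than $k$ is $k$-maximal if and only if each losing coalition is disjoint from the intersection of some $k-1$ winning coalitions.*

*Proof.* Adding $N$, or a superset of a winning coalition, preserves $\nu>k$. This gives the first assertion. If $S$ loses in a $k$-maximal game, then $S$ and at most $k-1$ winning coalitions have empty intersection, and we can pad the list with $N$. The converse is immediate. ∎

In particular, a strong game with $\nu>k$ is $k$-maximal. We need one consequence of Kumabe and Mihara (2008a, Proposition 3):

**Proposition 2 (Kumabe and Mihara).** *In a computable game, each winning coalition includes a finite winning coalition.*

**Proposition 3.** *If $\omega$ is computable and $\nu(\omega)>k$, then $\emptyset''$ computes a $k$-completion of $\omega$.*

*Proof.* Using $\emptyset''$, list all characteristic indices, and let $S_0,S_1,\dots$ be the corresponding coalitions. Keep $S_n$ if the family consisting of $\omega$, the coalitions already kept, and $S_n$ has Nakamura number greater than $k$.

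By Proposition 2, this test fails in only two ways. Either at most $k$ of the finitely many indexed coalitions under consideration have empty intersection, which is a co-r.e. condition. Or an empty intersection is obtained with the help of one or more *finite* members of $\omega$, which is an r.e. condition. So the oracle can perform the test.

All members of $\omega$ are kept, and the coalitions kept form a $k$-maximal game. Given a characteristic index, wait until it is listed. ∎

**Proposition 4.** *A game $\omega$ has a finite $k$-completion if (i) it is computable and $\nu(\omega)>k+1$, or (ii) it is finite and $\nu(\omega)>k$.*

*Proof.* If $\omega$ is empty, take a dictatorial game. Otherwise let $W$ be a finite winning coalition in case (i), and a finite carrier in case (ii). Any $k$ of the sets $S\cap W$, where $S\in\omega$, share a player. Extend these sets to a family $\mathcal G$ of subsets of $W$ that is maximal with this property. By Lemma 1 and its proof, $\{S:S\cap W\in\mathcal G\}$ is a $k$-completion. ∎

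**Notation.** Fix a *Kleene tree* $T$, an infinite recursive binary tree without a recursive infinite path. The minimal strings outside $T$ form an infinite recursive set; list it without repetition as $\ell_0,\ell_1,\dots$. Every infinite binary sequence that is not a path of $T$, in particular every recursive one, extends exactly one $\ell_t$.

A class of subsets of a recursive set $\Omega$ is **effectively closed** (a $\Pi^0_1$ class) if its complement is the union of an r.e. family of basic neighborhoods. Such classes are preserved by finite unions and effective intersections. By compactness, they are also preserved by existential quantification over an effectively closed class of binary sequences.

A **constraint** on $\Omega$ is an effectively closed class $K$ that is closed under supersets, with $\Omega\in K$ and $\emptyset\notin K$. For a constraint $K$, put
$$\mathcal F(K)=\{F\subseteq\Omega: F\text{ is finite and }\Omega\setminus F\notin K\}.$$
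This is a nonempty r.e. family of nonempty sets. Since $K$ is closed, $X\in K$ if and only if $X$ meets every member of $\mathcal F(K)$.

## 4 The Main Results

By Proposition 4, only infinite games with $\nu=k+1$ remain to be considered.

### 4.1 Two alternatives

For two alternatives, a casting vote suffices.

**Proposition 5.** *Let $\omega$ be computable with $\nu(\omega)>2$. Then $\emptyset'$ computes a 2-completion of $\omega$. If $\omega$ is monotonic, it has a computable 2-completion.*

*Proof.* Let $\bar\omega$ consist of the coalitions that include a member of $\omega$. By Proposition 2, $\emptyset'$ computes $\bar\omega$. If $\omega$ is monotonic, then $\bar\omega=\omega$. Define
$$\omega'=\bar\omega\cup\{S: 0\in S\text{ and }S^c\notin\bar\omega\}.$$
Two members of the first part intersect, as do two members of the second. If $S'\in\bar\omega$ and $S^c\notin\bar\omega$, then $S'\not\subseteq S^c$, so $S'$ meets $S$. Hence $\nu(\omega')>2$. Since $\omega'$ is strong, it is 2-maximal. Any oracle that computes $\bar\omega$ computes $\omega'$. ∎

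**Proposition 6.** *There is a nonmonotonic computable game with Nakamura number 3 such that every oracle computing one of its 2-completions computes $\emptyset'$.*

*Proof.* Divide the players into two recursive halves $N_0$ and $N_1$. The half $N_i$ consists of a player $u_i$, players $p_i(0),p_i(1),\dots$, and players $c_i(0),c_i(1),\dots$. For a coalition $S$, let $t_i(S)$ be the number $t$ such that the membership sequence of $c_i(0),c_i(1),\dots$ in $S$ extends $\ell_t$. Put
$$F_i(t)=\{u_i,\ p_i(0),\dots,p_i(t),\ p_{1-i}(t)\}.$$
Let $S\in\omega$ if and only if $F_i(t_i(S))\subseteq S$ for some $i$. This game is computable. Any two of the sets $F_i(t)$ intersect, so $\nu(\omega)>2$.

Let $\omega'$ be a 2-completion. One of the halves loses in $\omega'$; by symmetry, suppose $N_0$ does. Let
$$S_e=N_0\cup\{p_1(t):\varphi_e(e)\text{ halts within }t\text{ steps}\}.$$
A characteristic index for $S_e$ can be computed from $e$. If $\varphi_e(e)$ diverges, then $S_e=N_0\notin\omega'$. If it halts within $t$ steps, then $S_e$ includes the winning coalition $F_0(t)\cup\{c_0(j):\ell_t(j)=1\}$, so $S_e\in\omega'$. Thus any oracle computing $\omega'$ computes $\emptyset'$.

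Propositions 4 and 5 now imply that $\nu(\omega)=3$ and that $\omega$ is nonmonotonic. ∎

### 4.2 Three or more alternatives

**Theorem 7.** *For each $k\ge3$, there is an infinite, computable, monotonic game $\omega$ with $\nu(\omega)=k+1$ such that an oracle computes some $k$-completion of $\omega$ if and only if it computes $\emptyset''$.*

Such a game is proper and nonweak. It is nonstrong, since it is not its own completion. So it is of type 3 in the classification of Kumabe and Mihara (2008b). Likewise, the game in Proposition 6 is of type 11.

**Remark 1.** Jockusch and Stephan (1993) construct a cohesive set $C$ whose jump $C'$ does not compute $\emptyset''$. Cohesiveness implies that $C$ is infinite and that every coalition contains almost all or only finitely many members of $C$. The coalitions of the first kind form a nonprincipal ultrafilter. The oracle $C'$ computes it, by taking the limit of $\varphi_e$ along $C$. By Theorem 7, this oracle computes no completion of $\omega$.

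Fix $k\ge3$. We prove Theorem 7 by turning a problem about several interacting families into a problem about one game.

A network has finitely many **roles**, grouped into $k$-element **clauses**. The **pentagon** has roles $A,B,C,D,E$ and five clauses $AB,BC,CD,DE,EA$. Each clause consists of the two roles in its name and $k-2$ further roles of its own. To **attach** a clause at a role $\sigma$ is to add $k-1$ new roles and the clause consisting of them and $\sigma$. A **network** is obtained from the pentagon by finitely many attachments.

The following properties hold for the pentagon and survive attachments. Two clauses share at most one role. If every two roles in a set lie in a common clause, the whole set lies in one clause. The roles can be given **colors** $1,\dots,k$ so that each clause contains every color; we fix such a coloring.

A **system** $H$ on a recursive set $\Omega$ assigns to each role $\tau$ a family $H_\tau$ of recursive subsets of $\Omega$. An oracle computes $H$ if it computes each $H_\tau$. A **conflict** in a clause is a choice of one recursive set for each of its roles, with empty intersection. The system is **consistent** if no conflict can be chosen from its families. A set $X$ for the role $\tau$ is **refuted** in a clause containing $\tau$ if it forms a conflict with members of the families of the other roles.

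Given classes $K=(K_\tau)$, a consistent system $H$ is **maximal within** $K$ if, for each $\tau$, we have $H_\tau\subseteq K_\tau$ and every recursive set in $K_\tau\setminus H_\tau$ is refuted in some clause. If each $K_\tau$ consists of all subsets of $\Omega$, we simply say that $H$ is **maximal**.

**Proposition 8.** *There are a network and constraints $K=(K_\tau)$ such that every oracle computing a system maximal within $K$ computes $\emptyset''$.*

The proof is in Appendix A. Constraints bound a system from above, whereas a game bounds its completions from below. The next two lemmas convert the first kind of bound into the second.

Put $r=k-1\ge2$. A **lock** for a game $\gamma$ is a list $\lambda_1,\dots,\lambda_r$ of nonempty, monotonic, computable games such that, for every coalition $X$,
$$X\in\gamma\iff X\cap X_1\cap\dots\cap X_r\ne\emptyset\ \text{ for all }X_1\in\lambda_1,\dots,X_r\in\lambda_r.$$
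For example, $r$ copies of $d(z)$ form a lock for $d(z)$.

**Lemma 9.** *Let $\Pi$ be an infinite recursive subset of a recursive set $\Omega$. Let $\mathcal F$ be a nonempty r.e. family of nonempty finite subsets of $\Omega\setminus\Pi$. There are nonempty, monotonic, computable games $\gamma_1,\dots,\gamma_r$ on $\Omega$ such that:*

*(i) if $X_i\in\gamma_i$ for all $i$, then $\bigcap_iX_i$ meets $\Pi$ or includes a member of $\mathcal F$;*

*(ii) each member of $\mathcal F$ equals such an intersection;*

*(iii) each $\gamma_i$ has a lock.*

*Proof.* We build a hierarchy of committees. Each level $t=0,1,\dots$ has $r$ shared seats $s(t,1),\dots,s(t,r)$ and $r$ private seats $p(t,1),\dots,p(t,r)$. Committee $(t,i)$ consists of the shared seats of level $t$ and $p(t,i)$, so it has $k$ seats.

List $\mathcal F$ effectively, repetitions allowed, as $F_1,F_3,F_5,\dots$. For odd $t$, the seat $s(t,1)$ is *special*: it is occupied jointly by the members of $F_t$. The other seats are occupied by distinct single players from $\Pi$, chosen so that

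$$\text{every coalition contains all or none of the players of some even level.}\tag{1}$$

To achieve (1), we use a diagonalization like that in Kumabe and Mihara (2008b, Appendix A). Split $\Pi$ into two infinite recursive parts, and use the first for the odd levels. Divide the second into blocks of $4r-1$ players. Whenever a new $e$ is found such that $\varphi_e$ is defined and $\{0,1\}$-valued on block $e$, choose $2r$ players in that block with the same value and seat them at the next even level.

A set of seats is *$i$-winning* if, for some $t$, it includes committee $(t,i)$ and misses at most one seat in each committee $(t',i)$ with $t'<t$. For a coalition $X$, let $X^\wedge$ be the set of seats all of whose occupants are in $X$, and $X^\vee$ the set of seats with some occupant in $X$. Define
$$\gamma_i=\{X:X^\wedge\text{ is $i$-winning}\},\qquad \gamma_i^\vee=\{X:X^\vee\text{ is $i$-winning}\}.$$
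These games are nonempty and monotonic. To compute either, find the first $t$ at which the number of missing seats in committee $(t,i)$ differs from one. Such a $t$ exists by (1), and the coalition wins exactly when that number is zero.

(i) Take the first level at which some $X_i^\wedge$ includes its committee. Each of the other $r-1$ sets misses at most one of the $r$ shared seats. So the occupants of some shared seat belong to every $X_i$.

(ii) Fix an odd $t$. Let $X_1$ consist of $F_t$ and the occupants of $s(t',2),\dots,s(t',r),p(t',1)$ for all $t'\le t$. For $i\ge2$, let $X_i$ consist of everyone except the occupants of $s(t',i)$ and $p(t',1)$ for $t'\le t$. Then $X_1$ wins in $\gamma_1$ by level $t$, each other $X_i$ wins in $\gamma_i$ at level $t+1$, and the intersection is $F_t$.

(iii) We show that $\lambda_1=\gamma_i^\vee$ and $\lambda_2=\dots=\lambda_r=\gamma_i$ form a lock for $\gamma_i$.

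Suppose $X\in\gamma_i$ and $X_j\in\lambda_j$ for all $j$. Take the first level $t$ at which one of the $k$ sets $X^\wedge,X_1^\vee,X_2^\wedge,\dots,X_r^\wedge$ includes committee $(t,i)$. The other $k-1$ sets each miss at most one of its $k$ seats, so some seat belongs to all of them. An occupant of that seat who lies in $X_1$ lies in all $k$ coalitions.

Suppose $X\notin\gamma_i$. Then for some $t$, the set $X^\wedge$ misses at least two seats in committee $(t,i)$ and exactly one in each earlier committee. For each $t'\le t$, give distinct labels from $\{1,\dots,r\}$ to the seats of committee $(t',i)$ that lie in $X^\wedge$. If a special seat is among them, give it label 1. Some label $j_0$ is unused at level $t$.

Obtain $X_j$ from $\Omega$ by removing the players of $\Pi$ whose seats have label $j$. In addition, remove $X\setminus\Pi$ from $X_1$, and remove from $X_{j_0}$ all players of $\Pi$ outside the committees $(t',i)$ with $t'\le t$. Then $X\cap X_1\cap\dots\cap X_r=\emptyset$.

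A special seat is missing from $X_1^\vee$ only if it lies in $X^\wedge$. Hence, in the committees up to level $t$, each of $X_1^\vee,X_2^\wedge,\dots,X_r^\wedge$ misses only seats with its own label. So $X_{j_0}$ wins in $\lambda_{j_0}$ by level $t$. After level $t$, the other sets miss at most the special seats, so they win by the next even level. ∎

**Remark 2.** If we also fill the special seats with single players from $\Pi$, then $r$ copies of $\gamma_1$ form a lock for $\gamma_1$. By Lemma 1, this gives an infinite, computable, $k$-maximal game. So maximality by itself is no obstacle to computability, even for infinite games.

**Lemma 10.** *Let a network and constraints $K=(K_\tau)$ on $\Omega$ be given. There are a larger network and a consistent system $L$ of nonempty, monotonic, computable games, on a larger recursive set, with the following property. Every oracle that computes a maximal system including $L$ computes a system, for the original network, that is maximal within $K$.*

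*Proof.* Add to $\Omega$ new players $z_1,\dots,z_k$ and new, disjoint, infinite recursive sets $\Pi_1,\dots,\Pi_k$. Put
$$Z_i=\bigcup_{j\ne i}\bigl(\{z_j\}\cup\Pi_j\bigr).$$

Let $\sigma$ be an original role, of color $i$. Let $L_\sigma$ consist of the coalitions that contain $z_1,\dots,z_k$. Let $\mathcal F_\sigma$ consist of $\mathcal F(K_\sigma)$ and the singletons of all players in $\bigcup_{j\neq i}\Pi_j$. For each $j\ne i$, attach two clauses at $\sigma$:

(a) a clause whose new roles all receive the game $d(z_j)$;

(b) a clause whose new roles receive $\gamma_1\cap d(z_i),\dots,\gamma_r\cap d(z_i)$, where the $\gamma$'s are given by Lemma 9 for $\Pi_j$ and the members of $\mathcal F_\sigma$ disjoint from $\Pi_j$.

Call these new roles *guards*. The game of a guard has a lock or is the intersection of two games that have locks. For each of these locks, attach a clause at the guard and give its new roles the games of the lock. This defines $L$.

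The system $L$ is consistent. Sets chosen from it share $z_1$ in an original clause, $z_j$ in a clause (a), and $z_i$ in a clause (b). In the remaining clauses they intersect by the definition of a lock.

Let $H$ be a maximal system including $L$. The locks ensure that $H_\tau=L_\tau$ for every guard $\tau$. Let $Y\in H_\sigma$, where $\sigma$ is an original role of color $i$. The clauses (a) give $z_j\in Y$ for all $j\ne i$. Since $k\ge3$, each $F\in\mathcal F_\sigma$ is disjoint from some $\Pi_j$ with $j\ne i$. So the clauses (b) and Lemma 9(ii) show that $Y$ meets $F\cup\{z_i\}$. Therefore
$$z_i\notin Y\ \Longrightarrow\ Y\supseteq Z_i\ \text{ and }\ Y\cap\Omega\in K_\sigma.\tag{2}$$

Define $H^\circ_\sigma=\{X\subseteq\Omega:X\cup Z_i\in H_\sigma\}$. Any oracle computing $H$ computes $H^\circ$. We have $H^\circ_\sigma\subseteq K_\sigma$ by (2), and $H^\circ$ is consistent because $\bigcap_iZ_i=\emptyset$.

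Let $X\in K_\sigma\setminus H^\circ_\sigma$ be recursive. Then $Y_i=X\cup Z_i$ is refuted in some clause. This is not a clause (a), and by Lemma 9(i) it is not a clause (b). So it is an original clause; let $Y_j$ be the refuting set of color $j\ne i$.

The player $z_j$ lies in all the other sets of the conflict, so $z_j\notin Y_j$. By (2), $Y_j\supseteq Z_j$ for every $j$. Hence $\Pi_j$ is included in all sets of the conflict other than $Y_j$, and must be disjoint from $Y_j$. Thus $Y_j=(Y_j\cap\Omega)\cup Z_j$, and the sets $Y_j\cap\Omega$ refute $X$ in $H^\circ$. ∎

It remains to merge the roles into a single game. We add finitely many players, called *markers*. A coalition will indicate its role by the markers it omits.

**Lemma 11.** *For every network, there are a nonempty finite set $M$ and subsets $M_\tau$ of size $\#M/k$ such that, for distinct roles, $M_\sigma\cap M_\tau=\emptyset$ if and only if $\sigma$ and $\tau$ lie in a common clause.*

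*Proof.* For the pentagon, start with $7k$ points. Assign three points jointly to each of the five nonadjacent pairs from $A,B,C,D,E$, and one point to each of these five roles alone. Each role then has seven points, and $7k-20\ge1$ points are unassigned.

Let $M$ consist of the pairs $(m,f)$, where $m$ is a point and $f$ maps the five clauses to $\{1,\dots,k-2\}$. Each of $A,\dots,E$ receives the pairs whose point is assigned to it. The $l$th further role of a clause $c$ receives the pairs with $f(c)=l$ whose point is assigned to neither role in the name of $c$.

The sizes are correct, and the sets within a clause are disjoint. The jointly assigned points make nonadjacent named roles intersect. The singly assigned points make a named role intersect the further roles of the clauses not containing it. An unassigned point makes further roles of different clauses intersect.

When a clause is attached at $\sigma$, replace $M$ and each old set by its product with $\{1,\dots,k-1\}$. Give the $l$th new role the set $(M\setminus M_\sigma)\times\{l\}$. The conclusion persists provided $M_\tau\ne M_\sigma$ for every old $\tau\ne\sigma$.

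Suppose $M_\tau=M_\sigma$, and take an old clause $c$ containing $\sigma$. Then $\tau\notin c$, but $\tau$ shares a clause with each of the $k-1\ge2$ other members of $c$. These members and $\tau$ therefore lie in one clause, which must be $c$. This is a contradiction. ∎

By counting, $k$ of the sets $M_\tau$ cover $M$ if and only if their roles form a clause.

**Lemma 12.** *Let $L$ be a consistent system of nonempty, monotonic, computable games on $\Omega$. There is a monotonic computable game $\omega$ with $\nu(\omega)>k$ such that every oracle computing a $k$-completion of $\omega$ computes a maximal system including $L$.*

*Proof.* Take $M$ as in Lemma 11, disjoint from $\Omega$, and let $\mathcal M$ be the family of the sets $M_\tau$. Consider families $\mathcal I$ of subsets of $M$ such that

$$\text{no $k$ members of $\mathcal I\cup\mathcal M$, at least one from $\mathcal I$, cover $M$,}\tag{3}$$

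where repetitions are allowed. The family of all proper subsets of members of $\mathcal M$ satisfies (3), by counting. Extend it to a maximal family $\mathcal I$ satisfying (3). By maximality, $\mathcal I$ is closed under subsets.

Define a game on $M\cup\Omega$ by
$$S\in\omega\iff M\setminus S\in\mathcal I,\ \text{ or for some }\tau,\ M\setminus S=M_\tau\text{ and }S\cap\Omega\in L_\tau.$$
It is monotonic and computable. If $k$ winning coalitions share no marker, then by (3) their omitted sets belong to the roles of a clause. They then share a player in $\Omega$, since $L$ is consistent. So $\nu(\omega)>k$.

Let $\omega'$ be a $k$-completion. We claim that $M\setminus S\in\mathcal I\cup\mathcal M$ for each $S\in\omega'$. Suppose that $U_1=M\setminus S$ lies in neither family. By maximality of $\mathcal I$, there are $U_2,\dots,U_k\in\mathcal I\cup\mathcal M$ such that $U_1,\dots,U_k$ cover $M$. (Repetitions of $U_1$ can be replaced by $\emptyset\in\mathcal I$.)

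We may assume that some $U_j$ is in $\mathcal I$. Indeed, suppose $U_2,\dots,U_k$ are all in $\mathcal M$. If the cover were a partition, their roles would lie in a clause and $U_1$ would be the set of its remaining role. So some $U_j$ with $j\ge2$ contains a marker that is covered twice, and deleting that marker puts $U_j$ in $\mathcal I$.

Now $M\setminus U_j$ wins in $\omega$ for this $j$, and $(M\setminus U_l)\cup\Omega$ wins for each other $l\ge2$. These coalitions and $S$ have empty intersection, contradicting $\nu(\omega')>k$. The claim follows.

Define $H_\tau=\{X\subseteq\Omega:(M\setminus M_\tau)\cup X\in\omega'\}$. This system is consistent, includes $L$, and is computed by any oracle computing $\omega'$. Let $X\notin H_\tau$ be recursive. By Lemma 1, $(M\setminus M_\tau)\cup X$ and some $k-1$ members of $\omega'$ have empty intersection. By the claim and (3), their omitted sets of markers belong to the roles of a clause. So $X$ is refuted in that clause. ∎

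*Proof of Theorem 7.* Apply Lemma 10 to the constraints in Proposition 8, and apply Lemma 12 to the resulting system. We obtain a monotonic computable game $\omega$ with $\nu(\omega)>k$ such that any oracle computing a $k$-completion computes $\emptyset''$. Proposition 3 gives the converse. Since $\omega$ has no finite $k$-completion, Proposition 4 shows that it is infinite and that $\nu(\omega)=k+1$. ∎

## Appendix A. Constraints That Require the Second Jump

*We prove Proposition 8.* The idea comes from the familiar fact that a directed cycle of odd length has no stable set in the sense of von Neumann and Morgenstern: one cannot select exactly one of every two neighbors in a pentagon.

We define a family of constraints depending on a parameter $\mathbf n$, which falls into one of eight *phases*. In each phase, a correct algorithm must give certain answers. An oracle that does not compute $\emptyset''$ cannot keep the phases apart, so for some $\mathbf n$ it gives the answers of all eight. Together, those answers make the impossible selection.

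### A.1 Two lemmas

The classes in the first lemma are of a standard kind. Part (ii) is similar to Lemma 3.7 of Lempp et al. (2021).

**Lemma 13.** *Uniformly in an index for an r.e. set $V$, there are nonempty, effectively closed classes $Q(V)$ and $P(V)$ of infinite binary sequences with the following properties.*

*(i) If $V$ is infinite, $Q(V)$ has no recursive member. If $V$ is finite, it has exactly one, and a program for that member can be found using $\emptyset'$.*

*(ii) One can effectively find a program that gives, for each $i<\#V$, the $i$th bit of every member of $P(V)$. In particular, if $V$ is infinite, $P(V)$ consists of the sequence computed by this program. If $V$ is finite, $P(V)$ has no recursive member.*

*Proof.* Let $V_s$ be the part of $V$ enumerated by step $s$. Assume that $V_0=\emptyset$ and that at most one element appears at each step.

(i) Let $Q(V)$ consist of the paths of $T$ and, if $V$ is finite, the sequence $\ell_s000\cdots$, where $s$ is least with $V_s=V$. The condition on $s$ is co-r.e. So $Q(V)$ is effectively closed, and $\emptyset'$ can search for $s$.

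(ii) Let $s_0=0$, and let $s_1<s_2<\cdots$ be the steps at which elements appear. Let $\alpha_0$ be the empty string. Let $\alpha_m$ be $\alpha_{m-1}$ followed by the leftmost string in $T$ of length $s_m-s_{m-1}$.

Put $x\in P(V)$ if, for each $s$, the first $s$ bits of $x$ consist of $\alpha_{\#V_s}$ followed by a string in $T$. If $V$ is infinite, the only member is $\bigcup_m\alpha_m$. If $\#V=m$ is finite, the members are the paths of $T$ prefixed by $\alpha_m$. Since $\alpha_m$ has length at least $m$, the assertions follow. ∎

**Lemma 14.** *Let $J$ be r.e. in $O$ but not recursive in $O$. Let $\mathsf S_0,\dots,\mathsf S_6$ be relations on $N^7$ that are r.e. in $O$. Suppose that $\mathsf S_j(n_1,\dots,n_7)$ holds whenever $n_1,\dots,n_j\in J$ and $n_{j+1}\notin J$. Then some $\mathbf n\in J^7$ satisfies all seven relations.*

*Proof.* We show by induction on $j\le7$ that, for all $n_{j+1},\dots,n_7$, there are $n_1,\dots,n_j\in J$ for which $\mathsf S_0,\dots,\mathsf S_{j-1}$ hold. This is trivial for $j=0$.

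For the inductive step, fix $n_{j+2},\dots,n_7$. Consider the set of those $n_{j+1}$ for which some $n_1,\dots,n_j\in J$ make $\mathsf S_0,\dots,\mathsf S_j$ hold. This set is r.e. in $O$. By the induction hypothesis and the assumption on $\mathsf S_j$, it includes the complement of $J$. That complement is not r.e. in $O$, so the set also meets $J$. ∎

### A.2 The constraints

Let $J=\{n:W_n\text{ is finite}\}$. This set is r.e. in $\emptyset'$ and Turing equivalent to $\emptyset''$ (Soare, 1987). For $\mathbf n=(n_1,\dots,n_7)$, put $V^j=W_{n_1}\cup\dots\cup W_{n_j}$. The **phase** of $\mathbf n$ is the largest $j\in\{0,\dots,7\}$ such that $n_1,\dots,n_j\in J$. Thus $V^j$ is finite if and only if the phase is at least $j$.

Let $\Omega$ be the disjoint union of six **regions** $R_1,R_2,R_4,R_5,R_6,R_7$, each a copy of the set of binary strings. Given $\mathbf n$, associate the class $Q(V^j)$ with $R_j$ for $j=1,2$, and the class $P(V^j)$ for $j\ge4$. A **branch** of a region is the set of initial segments of a member of its class.

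A region is **live** if it has a recursive branch, which is then unique. Otherwise it is **dead**. For $j=1,2$, the region $R_j$ is live exactly in the phases $\ge j$. For $j\ge4$, it is live exactly in the phases $<j$.

The set $V^3$ has a different use. Since $\#V^3\le\#V^4$, all branches of $R_4$ contain the same strings of length less than $\#V^3$. Call the set of these strings the **stem**.

The network is the pentagon with one attached clause. In each clause $c$ of the pentagon, name one of the further roles $Y_c$. Attach the *sixth clause* at $Y_{BC}$, and name two of its new roles $G$ and $G'$. The unnamed roles, present only if $k>3$, are **fillers**. Table 2 defines constraints $K^{\mathbf n}_\tau$ on $\Omega$.

**Table 2: The Requirements on a Set in Each Region**

| Role | $R_1$ | $R_2$ | $R_4$ | $R_5$ | $R_6$ | $R_7$ |
|---|---|---|---|---|---|---|
| $A$ | $+$ | 1 | $+$ | 1 | 1 | $+$ |
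| $B$ | 1 | $+$ | 1 | 1 | 1 | $-$ |
| $C$ | $-$ | 1 | $\oplus$ | 1 | 1 | $+$ |
| $D$ | $+$ | 1 | 1 | 1 | $+$ | 1 |
| $E$ | $-$ | 1 | 1 | $+$ | 1 | 1 |
| $Y_{AB}$ | $-$ | $-$ | $\ominus$ | 0 | 0 | 1 |
| $Y_{BC}$ | $+$ | $-$ | $-$ | 0 | 0 | 1 |
| $Y_{CD}$ | 1 | 0 | $-$ | 0 | $-$ | $-$ |
| $Y_{DE}$ | 1 | 0 | 0 | $-$ | $-$ | 0 |
| $Y_{EA}$ | 1 | 0 | $-$ | $-$ | 0 | 0 |
| $G$ | 0 | 1 | $+$ | 0 | 0 | 0 |
| $G'$ | 1 | $+$ | 1 | 1 | 1 | 1 |
| fillers | 1 | 1 | 1 | 1 | 1 | 1 |

The symbols have the following meanings:

- $0$: no requirement;
- $1$: the set includes the whole region;
- $+$: it includes some branch;
- $-$: it includes the complement, in the region, of some branch;
- $\oplus$: it includes the stem;
- $\ominus$: it contains all strings of length less than $\#V^3$ outside the stem.

These classes are effectively closed, uniformly in $\mathbf n$. (For $\oplus$ and $\ominus$, the required strings can be enumerated by Lemma 13(ii).) In phases 0, 1 and 2, the symbols $\oplus$ and $\ominus$ mean the same as $+$ and $-$. From phase 3 on, each requires only a finite set, which can be found using $\emptyset'$.

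We will repeatedly use the following observation about conflicts among sets satisfying these constraints.

> **(∗)** Suppose the entries of a clause in some region are one $+$, one $-$, and otherwise 1. If the clause has a conflict, then the region is live. Moreover, within the region, the $+$ set is the recursive branch and the $-$ set is its complement.

To see this, note that the $+$ set includes a branch and, being disjoint from the $-$ set, is included in a branch. The two branches coincide, and the assertions follow. If the region in (∗) is dead, we say that it **blocks** the clause. Nothing satisfying the constraints can be refuted in a blocked clause.

We now combine all values of $\mathbf n$. For each $\mathbf n$, add to $\Omega$ a $k\times k$ grid $\Gamma_{\mathbf n}$ of new players. For a role $\tau$ of color $i$, let $K_\tau$ consist of the sets $X$ such that, for every $\mathbf n$, at least one of the following holds:

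- $\Gamma_{\mathbf n}\setminus X$ lies in column $i$;
- $\Gamma_{\mathbf n}\setminus X$ lies in row $i$, and $X\cap\Omega\in K^{\mathbf n}_\tau$.

Each $K_\tau$ is a constraint. These are the constraints for Proposition 8.

### A.3 Verification

Let $O$ compute a system $H$ that is maximal within $K$.

**Claim 15.** *For each $\mathbf n$, there is a system $H^{\mathbf n}$ maximal within $K^{\mathbf n}$, and $O$ computes these systems uniformly in $\mathbf n$.*

*Proof.* For $X\subseteq\Omega$, let $X^{\mathbf n,i}$ consist of $X$ and all grid players except those in row $i$ of $\Gamma_{\mathbf n}$ and in column $i$ of each other grid. It belongs to $K_\tau$, where $\tau$ has color $i$, if and only if $X\in K^{\mathbf n}_\tau$. Put $H^{\mathbf n}_\tau=\{X:X^{\mathbf n,i}\in H_\tau\}$. This system is consistent, lies within $K^{\mathbf n}$, and is computed by $O$ uniformly.

If $X\in K^{\mathbf n}_\tau\setminus H^{\mathbf n}_\tau$ is recursive, then $X^{\mathbf n,i}$ is refuted in some clause. In each grid, the parts omitted by the $k$ sets cover $k^2$ players, with at most $k$ players each. So they are disjoint full lines, and hence all rows or all columns. Each refuting set therefore has the form $Y^{\mathbf n,j}$, and these sets $Y$ refute $X$. ∎

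Fix a function $h(\mathbf n,\tau,e)$, partial recursive in $O$, that decides membership in $H^{\mathbf n}_\tau$ whenever $e$ is a characteristic index for a subset of $\Omega$.

**Claim 16.** *The oracle $O$ computes $\emptyset'$.*

*Proof.* Fix $\mathbf n$ of phase 0. The region $R_1$ blocks $CD$, so the family of $Y_{CD}$ consists of all recursive sets satisfying its constraint. Let $X_e$ be $\Omega$ with the string $0^s$ removed from $R_1$ if $\varphi_e(e)$ halts in exactly $s$ steps. The sets $X_e$ are uniformly recursive, and $X_e$ belongs to that family if and only if $\varphi_e(e)$ diverges. ∎

We next specify the *test sets* on which we will evaluate $h$.

- For each role $\tau$, the set $\tau^*$ is defined region by region. It is empty at 0, the whole region at 1, the recursive branch at $+$ or $\oplus$, and the complement of that branch at $-$ or $\ominus$.
- The sets $C^\sharp$ and $Y_{AB}^\sharp$ are defined like $C^*$ and $Y_{AB}^*$, except that their parts in $R_4$ are exactly the finite sets required by $\oplus$ and $\ominus$.
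- Call a finite $F\subseteq R_4$ *admissible* if it lies in some branch. This is a co-r.e. condition. For such $F$, the set $Y_{BC}^F$ is defined like $Y_{BC}^*$, except that its part in $R_4$ is $R_4\setminus F$.

A test set *exists* if the recursive branches in its definition exist and, for a set marked $\sharp$, if $V^3$ is finite. When it exists, it satisfies the constraint of its role.

For each test set, Lemma 13 gives a procedure, partial recursive in $\emptyset'$, that produces a program from $\mathbf n$ (and $F$). If the set exists, the procedure halts and the program is a characteristic index for it. Otherwise the procedure may diverge, or the program may fail to be total. Fix these procedures; they do not take the phase as an input.

Say that a test set is **accepted** at $\mathbf n$ if its procedure produces a program $e$ with $h(\mathbf n,\tau,e)=1$, where $\tau$ is its role. Say that it is **rejected** if the value is 0. These notions make sense *whether or not the set exists*. They are mutually exclusive, and by Claim 16 they are r.e. in $O$. When the set exists, they mean membership and nonmembership in $H^{\mathbf n}_\tau$.

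A list of test sets **fails** if one of them is rejected, or if $\tau^*$ is rejected for some filler $\tau$.

**Claim 17.** *If $\mathbf n$ has phase $j$, then statement $\mathsf S_j$ below holds at $\mathbf n$.*

- $\mathsf S_0$: $Y_{CD}^*$, $Y_{DE}^*$, $Y_{EA}^*$ and $G^*$ are accepted.
- $\mathsf S_1$: $A^*$ or $E^*$ is accepted.
- $\mathsf S_2$: $B^*$, $A^*$ or $Y_{BC}^*$ is accepted.
- $\mathsf S_3$: each of the following five lists fails:
$$(A^*,B^*,Y_{AB}^\sharp),\quad(C^\sharp,D^*,Y_{CD}^*),\quad(D^*,E^*,Y_{DE}^*),$$
$$(E^*,A^*,Y_{EA}^*),\quad(Y_{BC}^*,G^*,G'^*).$$
- $\mathsf S_4$: $E^*$ or $D^*$ is accepted.
- $\mathsf S_5$: $D^*$ is accepted, or $(B^*,Y_{BC}^F)$ fails for some admissible $F$.
- $\mathsf S_6$: $C^\sharp$ or $B^*$ is accepted.
- $\mathsf S_7$: $Y_{AB}^\sharp$, $G'^*$, every $Y_{BC}^F$ with $F$ admissible, and the test set of every filler are accepted.

*Proof.* By Table 2, the test sets mentioned in $\mathsf S_j$ exist in phase $j$. So we may argue about membership in $H^{\mathbf n}$.

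*Phase 0.* The region $R_1$ blocks $CD$, $DE$ and $EA$, and $R_2$ blocks the sixth clause. None of the four sets can be refuted.

*Phase 1.* The region $R_2$ blocks $AB$. If $A^*$ is rejected, it is therefore refuted in $EA$. By (∗) in $R_1$ and $R_5$, the refuting set for $E$ is $E^*$.

*Phase 2.* Here $\oplus$ and $\ominus$ mean $+$ and $-$. Suppose $B^*$ is rejected. If it is refuted in $AB$, then (∗) in $R_1$, $R_4$ and $R_7$ shows that the refuting set for $A$ is $A^*$.

If it is refuted in $BC$, consider the refuting set for $Y_{BC}$. It agrees with $Y_{BC}^*$ in $R_1$, $R_2$ and $R_4$ by (∗). It is empty in $R_5$ and $R_6$, since the other sets include those regions. So it is $Y_{BC}^*$.

*Phase 3.* All regions are live. In each clause and each region, Table 2 shows either a 0 or two opposite signs. So the sets $\tau^*$ form a conflict in every clause. Since $C^\sharp\subseteq C^*$ and $Y_{AB}^\sharp\subseteq Y_{AB}^*$, each listed triple forms a conflict together with the fillers of its clause. Consistency gives $\mathsf S_3$.

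*Phase 4.* The region $R_4$ blocks $EA$. If $E^*$ is rejected, it is refuted in $DE$. By (∗) in $R_1$ and $R_6$, the refuting set for $D$ is $D^*$.

*Phase 5.* The region $R_5$ blocks $DE$. If $D^*$ is rejected, it is refuted in $CD$. Let $X\in H^{\mathbf n}_C$ be the refuting set for $C$. By (∗), $X$ is the complement of the recursive branch in $R_1$, and is the recursive branch in $R_7$.

The recursive set $F=X\cap R_4$ is disjoint from the refuting set for $Y_{CD}$, so it lies in a branch. A branch with an infinite recursive subset is recursive, but $R_4$ is dead. Hence $F$ is finite, and so admissible. Now $B^*$, $X$, $Y_{BC}^F$ and the fillers form a conflict in $BC$. Since $X\in H^{\mathbf n}_C$, the list $(B^*,Y_{BC}^F)$ fails.

*Phase 6.* The region $R_6$ blocks $CD$. If $C^\sharp$ is rejected, it is refuted in $BC$. By (∗) in $R_2$ and $R_7$, the refuting set for $B$ is $B^*$.

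*Phase 7.* Every clause is blocked: $AB$ and $BC$ by $R_7$, $CD$ by $R_6$, $DE$ by $R_5$, and the other two by $R_4$. So every test set that exists is accepted. ∎

**Claim 18.** *No $\mathbf n$ satisfies all of $\mathsf S_0,\dots,\mathsf S_7$.*

*Proof.* Suppose some $\mathbf n$ does. By $\mathsf S_7$, no filler's test set is rejected. By $\mathsf S_0$ and $\mathsf S_7$, the last list in $\mathsf S_3$ can fail only if $Y_{BC}^*$ is rejected. Likewise, the other four lists show that each of the pairs
$$\{A^*,B^*\},\qquad\{C^\sharp,D^*\},\qquad\{D^*,E^*\},\qquad\{E^*,A^*\}$$
has a rejected member.

By $\mathsf S_2$, $\mathsf S_4$ and $\mathsf S_1$, the first, third and fourth pairs also have an accepted member. The answers therefore alternate along $B^*,A^*,E^*,D^*$. So one of $B^*$ and $D^*$ is accepted and the other is rejected.

If $B^*$ is accepted, then $\mathsf S_5$ makes some $Y_{BC}^F$ rejected, contrary to $\mathsf S_7$. If $D^*$ is accepted, then $\mathsf S_6$ makes $C^\sharp$ accepted, so the second pair has no rejected member. Both cases are impossible. ∎

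*Proof of Proposition 8.* By Claim 16, the set $J$ and the relations $\mathsf S_0,\dots,\mathsf S_6$ are r.e. in $O$. Suppose $O$ does not compute $J$. By Lemma 14 and Claim 17, some $\mathbf n\in J^7$ satisfies these seven relations. This $\mathbf n$ has phase 7, so it also satisfies $\mathsf S_7$, contradicting Claim 18. Hence $O$ computes $J$, and so computes $\emptyset''$. ∎
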